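\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}
\newtheorem{innerass}{Assumption}
\newenvironment{assume}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathbb G}
\newcommand{\Sp}{\mathbb S}

\begin{document}

\title{On the Limiting Distribution of the Han--Xu Bounds:\\
A Proof by One Separating Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
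\maketitle

\begin{abstract}
This paper gives an elementary proof of the limit theorem of \citet{HX} for estimated bounds on distributional treatment effects. Each bound is the value of a linear semi-infinite program (SILP), and the theorem states that its rescaled estimation error converges to a min-max of a Gaussian process over the primal and dual solution sets. We separate a compact convex set from a ray in Euclidean space, using the slack of the population constraints as one of the coordinates. The separating hyperplane directly supplies a feasible, nearly optimal point of the perturbed program, and strong duality follows as a special case. The proof uses no minimax theorem, no envelope theorem, no topology on measures, and no dual of a perturbed program. It allows multiple solutions and step-function estimates of the coefficients.

\medskip
\noindent\textit{JEL Numbers:} C14, C21, C26, C61

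\noindent\textit{Keywords:} distributional treatment effects, rank similarity, semi-infinite programming, directional differentiability.
\end{abstract}

\section{Introduction}

This paper simplifies the large-sample theory for the treatment effect bounds of \citet{HX}, henceforth HX. They weaken the rank similarity assumption of \citet{CH} to a one-way preservation of stochastic dominance, and then bound a counterfactual distribution function by the value of a linear semi-infinite program (SILP). Their Theorem 4.2, which we take as the main theorem, gives the limiting distribution of the plug-in estimator of this value without assuming that the primal or the dual solution is unique. We prove that theorem in full. Their consistency result (Theorem 4.1) follows from the same argument. We also include their identification result (Theorem 2.1), whose original proof is already short. Their separate analysis of the estimated optimizer is not treated here. Our theorems carry the same numbers as theirs.

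The difficulty in the limit theorem is a min-max formula for the directional derivative of the optimal value. Such formulas have a long history; see \citet{Mills} and \citet{Williams} for linear programs, \citet{Golshtein} for convex programs, and \citet{ZH} for SILPs. For their use in deriving limiting distributions, see \citet{Shapiro91,Shapiro08} and, more recently, \citet{MS} and \citet{Loh}. HX proceed through SILP duality, Prokhorov's theorem, Sion's minimax theorem, an envelope theorem and an argmin theorem. Their intermediate Lemma 4.1 is incorrect as stated (Example~\ref{ex} below), but their limit theorem is correct.

We know of two established routes to the formula. The shorter one follows saddle points of the Lagrangian along the perturbation \citep[see][]{MilgromSegal,Shapiro08}. In the present problem, it needs strong duality to identify the saddle points, a minimax theorem to produce a dual measure for each perturbed program, weak compactness to extract a limit of these measures, and a proof that the limit is dual optimal. It also needs a preliminary reduction, because the estimated coefficients are step functions and the sample Lagrangian is therefore not weakly continuous. The other route linearizes the active constraints, dualizes the linearized program, and uses a regularity condition to pass from linearized to actual feasibility \citep[Theorem 4.24]{BS}. This is the basis of \citet[Theorem 2.1]{MS}, the closest general statistical result that we know.

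Our proof dispenses with these steps. Fix a population solution, and attach to each constraint a point of $\R^{L+1}$ that records its slope, its \emph{slack}, and its perturbation. Here $L$ is the number of instrument values. Separating the convex hull of these points from a ray gives one inequality that holds for all constraints, whether active, nearly active or inactive. Multiplied by the size of the perturbation, this inequality shows that an explicit point is feasible for the perturbed program. This gives the upper bound on the derivative and, when the perturbation is zero, strong duality. The lower bound is obtained by integrating the perturbed constraints against a population dual solution. The deterministic argument thus rests only on separation and compactness in Euclidean space.

The individual ingredients are classical. The separation lemma is the basic duality of the moment problem \citep{Isii,Kemperman}. Describing the dual solution set by one additional equality is familiar from finite linear programming. The form of the trial point and the argument for the lower bound are standard in sensitivity analysis \citep{BS}, and the final probabilistic step is the usual proof of the directional delta method \citep{Shapiro91}. Our contribution is to combine them so that a single separation does the work of duality, linearization and the restoration of feasibility.

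Section~\ref{sec:model} reviews the model and the bounds. Section~\ref{sec:lp} describes the SILP and its estimator, and Section~\ref{sec:asy} presents the asymptotic results. Appendix~\ref{app} contains the proofs, none of which relies on a result of HX.

\section{The Model and the Bounds}\label{sec:model}

\subsection{Framework}

The potential outcomes $Y_0$ and $Y_1$ are continuously distributed, and we observe $Y=Y_D$. The binary treatment is $D=h(Z,X,\eta)$, where $X$ collects covariates, $\eta$ is unobserved, and the instrument $Z$ takes the values $z_1,\dots,z_L$. Population quantities are conditional on a fixed $X=x$, which we drop from the notation. Each $z_\ell$ and the event $\{D=1\}$ have positive probability. Write
\[
F(y)=\Pr(Y\le y\,|\,D=1),\qquad P_{d\ell}(y)=\Pr(Y\le y,\,D=d\,|\,Z=z_\ell).
\]

\begin{assume}{Z}\label{as:Z}
$Z$ is independent of $(Y_d,\eta)$ for each $d\in\{0,1\}$.
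\end{assume}

\begin{cond}{S$_1$}\label{as:S}
Let $w(\eta)$ be a linear combination of $h(z_1,\eta),\dots,h(z_L,\eta)$, and let $c\ge0$. If $E[w(\eta)\mathbf 1(Y_1\le y)]\le c$ for all $y$, then $E[w(\eta)\mathbf 1(Y_0\le y)]\le c$ for all $y$.
\end{cond}

HX formulate this condition for general signed mixtures over $\eta$. We have kept only the mixtures to which they apply it; see their (2.1)--(2.2).

\subsection{Bounds on the Counterfactual Distribution}

\begin{theorem}[HX]\label{thm:id}
Let Assumption~\ref{as:Z} and Condition~\ref{as:S} hold, and let $\gamma_0,\gamma_{11},\dots,\gamma_{1L}$ be real numbers with $\sum_{\ell}\gamma_{1\ell}=0$. If
\begin{equation}\label{eq:hyp}
F(y)\le\gamma_0+\sum_{\ell=1}^L\gamma_{1\ell}P_{1\ell}(y)\quad\text{for all }y,
\end{equation}
then
\begin{equation}\label{eq:concl}
\Pr(Y_0\le y\,|\,D=1)\le\gamma_0-\sum_{\ell=1}^L\gamma_{1\ell}P_{0\ell}(y)\quad\text{for all }y.
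\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:id}.\end{proof}

Fix an evaluation point $y_0$, and let $\Y=[\underline y,\overline y]$ be the compact support of the outcome. Define the $(L-1)$-vectors
\[
\Delta_1(y)=\big(P_{1\ell}(y)-P_{1L}(y)\big)_{\ell<L},\qquad
\Delta_0=\big(P_{0\ell}(y_0)-P_{0L}(y_0)\big)_{\ell<L}.
\]
After eliminating $\gamma_{1L}$, the best bound at $y_0$ is
\begin{equation}\label{eq:LP}
F^{UB}=\inf_{\gamma=(\gamma_0,\gamma_1)\in\R\times\R^{L-1}}
\big\{\gamma_0-\gamma_1'\Delta_0:\ F(y)\le\gamma_0+\gamma_1'\Delta_1(y)\ \text{ for all }y\in\Y\big\}.
\end{equation}

\section{Calculation and Estimation of the Bounds}\label{sec:lp}

\subsection{The Semi-Infinite LP and Its Regularity Conditions}

The coefficients of \eqref{eq:LP} form a triple $\xi=(\Delta_0,\Delta_1,F)$ in the space $\Sp=\R^{L-1}\times\ell^\infty(\Y)^{L-1}\times\ell^\infty(\Y)$, which carries the supremum norm. We call a triple continuous if its function components are continuous. HX impose the following two conditions.

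\begin{assume}{C}\label{as:C}
At every value of $(Z,X)$, the conditional distribution of $Y$ given $D=1$ is absolutely continuous on $\Y$.
\end{assume}

\begin{assume}{D}\label{as:D}
There is an $\varepsilon_0>0$ such that $\gamma_0-\gamma_1'\Delta_0\ge\varepsilon_0\|\gamma\|$ whenever $\gamma_0+\gamma_1'\Delta_1(\cdot)\ge0$ on $\Y$.
\end{assume}

Assumption~\ref{as:C} makes $\xi$ continuous. Since $F\ge0$, Assumption~\ref{as:D} implies that every feasible $\gamma$ has objective value at least $\varepsilon_0\|\gamma\|$. The point $(1,0)$ is feasible with value one, and the feasible set is closed. Hence \eqref{eq:LP} has solutions, and all of them satisfy $\|\gamma\|\le1/\varepsilon_0$.

Let $LP(\tau)$ be \eqref{eq:LP} with the added constraint $\|\gamma\|^2\le\tau$. Call $\tau$ \emph{admissible} if some solution of \eqref{eq:LP} has $\|\gamma\|^2<\tau$. This is the property that HX secure by requiring $\tau\ge\bar\tau_x$. For admissible $\tau$, the program $LP(\tau)$ has value $F^{UB}$, and its solution set $\Gamma^*$ is compact and convex. Under Assumption~\ref{as:D}, every $\tau>\varepsilon_0^{-2}$ is admissible, and for such $\tau$ the set $\Gamma^*$ is the entire solution set of \eqref{eq:LP}. We make no other use of Assumption~\ref{as:D}.

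Finally, let $\Lambda$ be the set of Borel probability measures on $\Y$, and let $\Lambda^*$ be the solution set of the dual program
\begin{equation}\label{eq:dual}
\max_{\lambda\in\Lambda}\ \int F\,d\lambda\qquad\text{s.t.}\qquad\int\Delta_1\,d\lambda=-\Delta_0.
\end{equation}
We will prove that \eqref{eq:dual} has a solution and that its value is $F^{UB}$.

\subsection{Plug-in Estimation}

For $\zeta\in\Sp$, let $V(\zeta)$ be the value of $LP(\tau)$ with $\zeta$ in place of $\xi$. The feasible set is compact, so the value is attained whenever that set is nonempty. If it is empty, set $V(\zeta)=1$; this convention has no effect on the results. The estimator of the bound is $\hat F^{UB}=V(\hat\xi)$.

HX build $\hat\xi=(\hat\Delta_0,\hat\Delta_1,\hat F)$ from a random sample $\{(Y_i,D_i,Z_i,X_i):i\le n\}$, replacing conditional probabilities by kernel-weighted sample frequencies, possibly smoothed in $y$. One feature of this construction matters to us: $\hat\Delta_1$ and $\hat F$ are c\`adl\`ag (right-continuous with left limits), and they can jump only at outcomes $Y_i$ with $D_i=1$.

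\begin{assume}{A1}\label{as:A1}
$\|\hat\xi-\xi\|\to0$ in probability.
\end{assume}

\begin{assume}{A2}\label{as:A2}
There are a $\kappa\in(0,1/2]$ and a tight Gaussian element $\G=(\G_0,\G_1,\G_F)$ of $\Sp$ such that $\hat\G_n\equiv n^\kappa(\hat\xi-\xi)\rightsquigarrow\G$.
\end{assume}

Assumption~\ref{as:A2} does not state that $\G$ has continuous paths, although HX use this implicitly. The next lemma shows that it need not be assumed.

\begin{lemma}\label{lem:paths}
Under Assumptions~\ref{as:C} and \ref{as:A2}, $\G$ is continuous almost surely.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:paths}.\end{proof}

\section{Asymptotic Properties}\label{sec:asy}

\subsection{Separation and the Perturbed Value}

For $\zeta=(\zeta_0,\zeta_1,\zeta_F)\in\Sp$ and $b\in\R^{L-1}$, define
\[
r_\zeta(b,y)=\zeta_F(y)-b'[\zeta_0+\zeta_1(y)].
\]
The map $(\zeta,b)\mapsto r_\zeta(b,\cdot)\in\ell^\infty(\Y)$ is continuous, and it is linear in $\zeta$. With coefficients $\zeta$, the linear constraints on a point $(\gamma_0,b)$ read
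\begin{equation}\label{eq:feas}
r_\zeta(b,y)\le\gamma_0-b'\zeta_0\quad\text{for all }y\in\Y.
\end{equation}
The right side is the objective value of that point. To bound the optimal value from above, we therefore need a uniform upper bound on $r_\zeta(b,\cdot)$ for a well-chosen $b$. The following lemma will provide it.

\begin{lemma}\label{lem:sep}
Let $f:\Y\to\R^k$ and $g:\Y\to\R$ be continuous, and put
\[
\mu=\sup\Big\{\int g\,d\lambda:\ \lambda\in\Lambda,\ \int f\,d\lambda=0\Big\},\qquad\sup\emptyset=-\infty.
\]
The supremum is attained if $\mu>-\infty$. For every real $c>\mu$, there is a $w\in\R^k$ such that $\max_{y\in\Y}\{g(y)-w'f(y)\}<c$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:sep}.\end{proof}

We apply the lemma with the slack $s(\cdot)\ge0$ of a population solution as one component of $f$. The resulting inequality then contains a term $\rho s(y)$, where $\rho$ is a coordinate of $w$. In a perturbation of size $t$ this term becomes $t\rho s(y)$, which the available slack $s(y)$ covers as soon as $t\rho\le1$. For this reason, active and inactive constraints need no separate treatment.

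\begin{lemma}\label{lem:value}
Let $\xi$ be continuous and $\tau$ admissible. Then $\Lambda^*$ is nonempty and \eqref{eq:dual} has value $F^{UB}$. Moreover, if $0<t_n\to0$ and $\delta_n\to\delta$ in $\Sp$ with $\delta$ continuous, then
\[
\frac{V(\xi+t_n\delta_n)-V(\xi)}{t_n}\ \longrightarrow\
M(\delta)\equiv\min_{\gamma\in\Gamma^*}\ \max_{\lambda\in\Lambda^*}\int r_\delta(\gamma_1,y)\,d\lambda(y).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:value}.\end{proof}

Only the limit $\delta$ has to be continuous. The $\delta_n$ may be arbitrary bounded triples, so step-function estimates are covered.

\subsection{Consistency and the Limiting Distribution}

\begin{theorem}[HX]\label{thm:cons}
Let Assumptions~\ref{as:C} and \ref{as:A1} hold, and let $\tau$ be admissible. Then $\hat F^{UB}\to F^{UB}$ in probability.
\end{theorem}

\begin{theorem}[HX]\label{thm:main}
Let Assumptions~\ref{as:C} and \ref{as:A2} hold, and let $\tau$ be admissible. Then
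\[
n^\kappa\big(\hat F^{UB}-F^{UB}\big)\ \overset{d}{\longrightarrow}\
\min_{\gamma\in\Gamma^*}\ \max_{\lambda\in\Lambda^*}
\Big\{-\gamma_1'\G_0+\int\big[\G_F(y)-\gamma_1'\G_1(y)\big]\,d\lambda(y)\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main} for both theorems.\end{proof}

The hypotheses of both theorems are implied by those of HX. If $\Gamma^*$ and $\Lambda^*$ are singletons, the limit is a continuous linear functional of $\G$ and is therefore normal.

\begin{remark}
HX also write their estimator as a min-max of a Lagrangian in which $\gamma_0$ cancels. In that version the norm bound restricts only $\gamma_1$, so the ball becomes a cylinder. Our proof covers this version too, with $\Gamma^*$ the set of solutions in the cylinder. Indeed, when $\gamma_1$ and the coefficients are bounded, feasibility bounds $\gamma_0$ from below, and an upper bound on the objective bounds it from above. Each compactness argument therefore remains valid.
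\end{remark}

The maximum in Lemma~\ref{lem:value} must be taken over the dual solutions. Lemma 4.1 of HX takes it instead over all maximizers of the Lagrangian at $\gamma$, that is, over all probability measures on the active constraints. The next example shows that this can give the wrong derivative. \citet[Example 2.1]{MS} exhibit the same phenomenon in a finite minimax problem.

\begin{example}\label{ex}
Let $L=2$, with propensity scores $3/4$ at $z_1$ and $1/4$ at $z_2$. Let $Y_0=Y_1$ be uniform on $[0,1]$, with $Y_1$, $\eta$ and $Z$ mutually independent. Take $y_0=1/2$ and $\tau>4$. Then $F(y)=y$, $\Delta_1(y)=y/2$ and $\Delta_0=-1/4$. The program minimizes the value at $1/2$ of an affine function lying above $F$ on $[0,1]$. Assumption~\ref{as:D} holds because a nonzero, nonnegative affine function on $[0,1]$ is positive at $1/2$. The unique solution is $(0,2)$, and all constraints are active there.

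In the direction $\delta=(0,0,F)$, we have $V(\xi+t\delta)=(1+t)/2$ for small $t$, so the derivative is $1/2$. This agrees with Lemma~\ref{lem:value}, since $\Lambda^*$ consists of the distributions with mean $1/2$. Maximizing over all distributions on the active set would give $1$.
\end{example}

\appendix
\section{Proofs}\label{app}

We use two standard facts about weak convergence $X_n\rightsquigarrow X$ in a metric space \citep[Lemma 18.9 and Theorem 18.11]{vdV}. Outer probabilities are understood where needed.
\begin{itemize}
\item \emph{Portmanteau.} If $C$ is closed and $X_n\in C$ almost surely for all $n$, then $X\in C$ almost surely.
\item \emph{Extended continuous mapping.} Let $X$ take values in a subset $C$, and let $g_n$ and $g$ be real maps such that $g(X)$ is measurable. Suppose that $g_n(x_n)\to g(x)$ along every subsequence on which $x_n\to x\in C$. Then $g_n(X_n)\rightsquigarrow g(X)$.
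\end{itemize}

\subsection{Proof of Theorem~\ref{thm:id}}\label{pf:id}

This is the argument of HX, written with an explicit weight. Put $D_\ell=h(z_\ell,\eta)$ and
\[
w(\eta)=\sum_\ell\Big[\frac{\Pr(Z=z_\ell)}{\Pr(D=1)}-\gamma_{1\ell}\Big]D_\ell .
\]
By Assumption~\ref{as:Z} and the identity $\sum_\ell\gamma_{1\ell}D_\ell=-\sum_\ell\gamma_{1\ell}(1-D_\ell)$,
\[
E[w(\eta)\mathbf 1(Y_d\le y)]=\Pr(Y_d\le y\,|\,D=1)+(-1)^d\sum_\ell\gamma_{1\ell}P_{d\ell}(y),\qquad d=0,1.
\]
Letting $y\to-\infty$ in \eqref{eq:hyp} gives $\gamma_0\ge0$. Thus \eqref{eq:hyp} and \eqref{eq:concl} are the premise and the conclusion of Condition~\ref{as:S} with $c=\gamma_0$.\qed

\subsection{Proof of Lemma~\ref{lem:paths}}\label{pf:paths}

The c\`adl\`ag triples form a closed subset of $\Sp$ that contains every $\hat\G_n$. By portmanteau and tightness, $\G$ lies almost surely in a separable set of c\`adl\`ag triples. Choose a countable dense subset of that set, and let $N\subset\Y$ be the countable, nonrandom set of all discontinuity points of its members. Uniform limits preserve continuity at a point, so $\G$ is almost surely continuous at all points outside $N$.

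The triples that are continuous at all points of $N$ also form a closed set. It contains $\hat\G_n$ almost surely, because Assumption~\ref{as:C} gives $\Pr(Y_i\in N,D_i=1)=0$. By portmanteau, it contains $\G$ almost surely.\qed

\subsection{Proof of Lemma~\ref{lem:sep}}\label{pf:sep}

Let $K\subset\R^{k+1}$ be the convex hull of $\{(f(y),g(y)):y\in\Y\}$. As the convex hull of a compact set in Euclidean space, $K$ is compact. It equals $\{\int(f,g)\,d\lambda:\lambda\in\Lambda\}$, because a closed convex set contains the mean of any distribution on it. The slice $K\cap(\{0\}\times\R)$ is compact, which gives attainment.

Since $c>\mu$, the set $K$ is disjoint from the closed ray $\{0\}\times[c,\infty)$. Strict separation gives $(w,\alpha)\in\R^k\times\R$ with
\[
\max_{y\in\Y}\{\alpha g(y)-w'f(y)\}<\inf_{t\ge c}\alpha t.
\]
This forces $\alpha\ge0$, so the right side is $\alpha c$. As $g$ is bounded, the strict inequality survives a small increase in $\alpha$. We may therefore take $\alpha>0$ and divide by it.\qed

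\subsection{Proof of Lemma~\ref{lem:value}}\label{pf:value}

Write $v=V(\xi)=F^{UB}$, $\xi_n=\xi+t_n\delta_n$ and $a(y)=\Delta_0+\Delta_1(y)$, so that $r_\xi(b,\cdot)=F-b'a$. Define
\[
\Lambda^\circ=\Big\{\lambda\in\Lambda:\int a\,d\lambda=0,\ \int F\,d\lambda=v\Big\},\qquad
m(b)=\sup_{\lambda\in\Lambda^\circ}\int r_\delta(b,y)\,d\lambda(y).
\]

\emph{Step 1: A feasible point.} Take any $(\gamma_0,b)\in\Gamma^*$ in the open ball $\{\|\gamma\|^2<\tau\}$; one exists because $\tau$ is admissible. By \eqref{eq:feas}, its slack $s=v-F+b'a$ is nonnegative. Also, $\Lambda^\circ$ is exactly the set of $\lambda\in\Lambda$ with $\int(a,s)\,d\lambda=0$. For any real $c>m(b)$, Lemma~\ref{lem:sep} with $f=(a,s)$ and $g=r_\delta(b,\cdot)$ gives $u\in\R^{L-1}$ and $\rho\in\R$ such that
\begin{equation}\label{eq:cert}
\max_{y\in\Y}\{r_\delta(b,y)-u'a(y)-\rho s(y)\}<c.
\end{equation}
Put $b_n=b+t_nu$. For all large $n$ and all $y\in\Y$,
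\begin{align*}
r_{\xi_n}(b_n,y)&=v-s(y)+t_n\{r_{\delta_n}(b_n,y)-u'a(y)\}\\
&\le v+t_n\{r_{\delta_n}(b_n,y)-u'a(y)-\rho s(y)\}\ \le\ v+t_nc.
\end{align*}
The first inequality uses $s\ge0$ and $t_n\rho\le1$. The second uses \eqref{eq:cert} and the uniform convergence of $r_{\delta_n}(b_n,\cdot)$ to $r_\delta(b,\cdot)$.

Pair $b_n$ with the intercept that makes the objective value under $\xi_n$ equal to $v+t_nc$. The resulting point satisfies \eqref{eq:feas} with $\zeta=\xi_n$. It converges to $(\gamma_0,b)$, so it eventually lies in the ball. Hence, for all large $n$, the perturbed program is feasible and
\begin{equation}\label{eq:upper}
V(\xi_n)\le v+t_nc.
\end{equation}

\emph{Step 2: Duality and the upper bound.} If $\Lambda^\circ$ were empty, Step 1 with $\delta_n=\delta=0$ and $c=-1$ would give $v\le v-t_n$. So $\Lambda^\circ$ is nonempty. Every $\lambda$ that is feasible in \eqref{eq:dual} has $\int F\,d\lambda=v-\int s\,d\lambda\le v$. Thus \eqref{eq:dual} has value $v$, and $\Lambda^*=\Lambda^\circ$.

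The supremum defining $m$ is now attained, by Lemma~\ref{lem:sep}. Since $\delta$ is bounded, $m$ is Lipschitz, so $m(\gamma_1)$ attains its minimum $M(\delta)$ on $\Gamma^*$. The convex set $\Gamma^*$ lies in the closed ball and meets the open ball, so its points in the open ball are dense in it. Letting $c\downarrow m(b)$ in \eqref{eq:upper} and taking the infimum over these points gives
\[
\limsup_n\ [V(\xi_n)-v]/t_n\le M(\delta).
\]

\emph{Step 3: The lower bound.} For large $n$, let $(\gamma_{0n},\gamma_{1n})$ solve the perturbed program. Pass to a subsequence along which $[V(\xi_n)-v]/t_n$ tends to its lower limit and these solutions converge to some $\bar\gamma$. Then $\bar\gamma$ is feasible for $LP(\tau)$, and its objective value is $\lim_nV(\xi_n)\le v$ by \eqref{eq:upper}. Hence $\bar\gamma\in\Gamma^*$. By \eqref{eq:feas}, there are constants $e_n\to0$ such that
\[
V(\xi_n)\ \ge\ r_{\xi_n}(\gamma_{1n},y)\ \ge\ F(y)-\gamma_{1n}'a(y)+t_n\,r_\delta(\bar\gamma_1,y)-t_ne_n
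\quad\text{for all }y\in\Y.
\]
Integrate the last expression against a $\lambda\in\Lambda^\circ$ that attains $m(\bar\gamma_1)$. This gives
\[
[V(\xi_n)-v]/t_n\ \ge\ m(\bar\gamma_1)-e_n\ \ge\ M(\delta)-e_n,
\]
so the lower limit is at least $M(\delta)$.\qed

\subsection{Proofs of Theorems~\ref{thm:cons} and \ref{thm:main}}\label{pf:main}

Given any sequence $\xi_n\to\xi$, apply Lemma~\ref{lem:value} with $t_n=\|\xi_n-\xi\|^{1/2}+1/n$ and $\delta_n=(\xi_n-\xi)/t_n\to0$. It follows that $V(\xi_n)\to V(\xi)$. So $V$ is continuous at $\xi$, which proves Theorem~\ref{thm:cons}.

For Theorem~\ref{thm:main}, let $g_n(\delta)=n^\kappa[V(\xi+n^{-\kappa}\delta)-V(\xi)]$, and let $C$ be the set of continuous triples. By Lemma~\ref{lem:value}, $g_n(\delta_n)\to M(\delta)$ along every subsequence on which $\delta_n\to\delta\in C$. By Lemma~\ref{lem:paths}, $\G\in C$ almost surely. Since $\Gamma^*$ is bounded, $M$ is Lipschitz on $C$, so $M(\G)$ is measurable. Extended continuous mapping now gives
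\[
n^\kappa\big(\hat F^{UB}-F^{UB}\big)=g_n(\hat\G_n)\rightsquigarrow M(\G),
\]
and $M(\G)$ is the stated limit.\qed

\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro(2000)]{BS}
\textsc{Bonnans, J.~F. and A.~Shapiro} (2000): \emph{Perturbation Analysis of Optimization Problems}, New York: Springer.

\bibitem[Chernozhukov and Hansen(2005)]{CH}
\textsc{Chernozhukov, V. and C.~Hansen} (2005): ``An IV model of quantile treatment effects,'' \emph{Econometrica}, 73, 245--261.

\bibitem[Gol'shtein(1972)]{Golshtein}
\textsc{Gol'shtein, E.~G.} (1972): \emph{Theory of Convex Programming}, Translations of Mathematical Monographs 36, Providence: American Mathematical Society.

\bibitem[Han and Xu(2025)]{HX}
\textsc{Han, S. and H.~Xu} (2025): ``On quantile treatment effects, rank similarity, and variation of instrumental variables,'' arXiv:2510.16681.

\bibitem[Isii(1962)]{Isii}
\textsc{Isii, K.} (1962): ``On sharpness of Tchebycheff-type inequalities,'' \emph{Annals of the Institute of Statistical Mathematics}, 14, 185--197.

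\bibitem[Kemperman(1968)]{Kemperman}
\textsc{Kemperman, J.~H.~B.} (1968): ``The general moment problem, a geometric approach,'' \emph{Annals of Mathematical Statistics}, 39, 93--122.

\bibitem[Loh(2026)]{Loh}
\textsc{Loh, I.} (2026): ``Inference under partial identification with minimax test statistics,'' arXiv:2401.13057, version of November 2026.

\bibitem[Meitz and Shapiro(2025)]{MS}
\textsc{Meitz, M. and A.~Shapiro} (2025): ``Minimax asymptotics,'' arXiv:2504.11269.

\bibitem[Milgrom and Segal(2002)]{MilgromSegal}
\textsc{Milgrom, P. and I.~Segal} (2002): ``Envelope theorems for arbitrary choice sets,'' \emph{Econometrica}, 70, 583--601.

\bibitem[Mills(1956)]{Mills}
\textsc{Mills, H.~D.} (1956): ``Marginal values of matrix games and linear programs,'' in \emph{Linear Inequalities and Related Systems}, ed. by H.~W. Kuhn and A.~W. Tucker, Princeton University Press.

\bibitem[Shapiro(1991)]{Shapiro91}
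\textsc{Shapiro, A.} (1991): ``Asymptotic analysis of stochastic programs,'' \emph{Annals of Operations Research}, 30, 169--186.

\bibitem[Shapiro(2008)]{Shapiro08}
\textsc{Shapiro, A.} (2008): ``Asymptotics of minimax stochastic programs,'' \emph{Statistics \& Probability Letters}, 78, 150--157.

\bibitem[van~der Vaart(1998)]{vdV}
\textsc{van~der Vaart, A.~W.} (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Williams(1963)]{Williams}
\textsc{Williams, A.~C.} (1963): ``Marginal values in linear programming,'' \emph{Journal of the Society for Industrial and Applied Mathematics}, 11, 82--94.

\bibitem[Zencke and Hettich(1987)]{ZH}
\textsc{Zencke, P. and R.~Hettich} (1987): ``Directional derivatives for the value-function in semi-infinite programming,'' \emph{Mathematical Programming}, 38, 323--340.

\end{thebibliography}

\end{document}
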